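# A Short Proof of the Logarithmic Approximation for Flow-time under a Knapsack Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bera, Das and Kumar gave an $O(\log P)$-approximation for minimizing total preemptive flow-time on subset parallel machines when the scheduled jobs must reach a single profit target. Here $P$ is the ratio between the extreme job sizes. We give a short, self-contained proof of their theorem. The algorithm rounds one LP solution by two elementary exchange procedures, and the analysis counts waiting jobs directly. The only outside result used is that linear programs can be solved in polynomial time. As in the original theorem, profits are arbitrary non-negative numbers, the schedule is non-migratory, and the guarantee holds against a migratory optimum.

**Keywords:** Approximation algorithms, Flow-time, Scheduling with outliers, LP rounding

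## 1 Introduction

In scheduling with a *knapsack constraint*, every job carries a profit, and jobs may be turned away as long as the accepted ones earn a total of at least $\Pi$. We study the total flow-time of the accepted jobs (customarily called the average flow-time objective) when each job can run only on its own subset of the machines.

The model is due to Charikar and Khuller [5]. Gupta, Krishnaswamy, Kumar and Segev [9] obtained an $O(\log P)$-approximation for identical machines and unit profits. Bera, Das and Kumar [3] extended this to subset parallel machines and arbitrary profits. This paper gives a simpler proof of their result.

### 1.1 Our Results and Techniques

We prove the main theorem of [3] in full (Theorem 4.1), with a running time polynomial in the binary length of the input.

The only earlier proof we know is the one in [3]. It first moves every job to a single machine using the algorithm of Garg and Kumar [8], itself a modification of the unsplittable flow algorithm of Dinitz, Garg and Goemans [7]. For each machine and size class it then solves an auxiliary problem with forbidden regions. This involves closing the gaps in the schedule, iteratively rounding a second LP, and reopening the gaps, with a separate cost analysis for each stage. Finally, it appeals to [8] again to pass from fractional to integral flow-time.

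Our proof has no auxiliary scheduling problem, no altered release dates and no second LP, and it invokes no theorem from [7] or [8]. We group the LP volume into *bins*, each consisting of a machine, a size class and a window of time. There are three steps.

- We shift volume around cycles until each job has one bin. The excess that this puts in an interval of a bin is a constant number of jobs, plus a term that is small on average over bins and time.
- We shift volume between pairs of jobs, towards higher profit per unit of size, until at most one job in the whole instance is partly accepted. We accept that job.
- Each machine gives priority to smaller classes, and we bound the number of jobs waiting at each moment.

The windows are measured by the *idle time* they contain. Each holds enough idle time to absorb its own rounding error, so errors do not accumulate. Yet the windows are short enough for the averaged term to be charged to the processing volume. This one choice takes care of all gaps in the schedule.

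### 1.2 Related Work

Garg and Kumar [8] gave an $O(\log P)$-approximation for the case in which all jobs must be scheduled; our proof covers this case too. With outliers, the natural LP has an integrality gap of $\Omega(\log P)$ even on one machine [9].

Bansal, Rohwedder and Svensson [2] reduce flow-time rounding, without outliers, to two-sided prefix discrepancy. To our knowledge, the constant bound which that route needs for an $O(\log P)$ ratio is still open; see [4, 11] for recent work. Our assignment step needs only a one-sided bound.

Most of our ingredients are known, and our contribution is to combine them into a short argument. The cycle rule is the alternating-cycle rule of [7], specialized to a union of paths. The use of that method for flow-time, with errors amortized between machines, is due to [8]. Allowing one extra job per bin follows Lenstra, Shmoys and Tardos [12]. The pairwise exchange is a deterministic form of pivotal sampling [6]. Exchanges within a size class appear in [9], and roundings that control prefix volumes appear in [3, 4]. Counting waiting jobs through the backlog of each class is standard; our version is closest to that of Bansal and Kulkarni [1]. We guess the largest job as in [9] and use geometric time slots as in [10].

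## 2 Preliminaries

An instance of `FlowKnap` has $n$ jobs, $m$ machines and a target $\Pi$. Job $j$ has a release date $r_j\ge 0$, a size $p_j>0$, a profit $\pi_j\ge0$ and a non-empty set $S_j$ of machines that can process it. All numbers are rational, and we may assume $0<\Pi\le\sum_j\pi_j$.

We must choose jobs of total profit at least $\Pi$ and schedule them preemptively. A chosen job with completion time $C_j$ is *alive* during $[r_j,C_j)$, and its flow-time is $C_j-r_j$. The objective is the sum of these flow-times. Our schedule keeps each job on one machine. We compare it with the optimum $\mathrm{OPT}$ over schedules in which a job $j$ may migrate within $S_j$.

Scale time so that the smallest size is $1$ and the largest is $P$, and put $L=\lfloor\log_2P\rfloor+1$. Job $j$ has *class* $k\in\{1,\dots,L\}$ if $2^{k-1}\le p_j<2^k$. Order the jobs by release date, breaking ties once and for all. The words "first" and "last" refer to this order.

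## 3 Rounding a Fractional Assignment to Bins

Suppose we are given a finite set of bins. Each bin $B$ has a class $k$, a scale $q_B=2^k$, and a bounded interval $I_B\subseteq[0,\infty)$ called its *window*. We are also given volumes $x_{Bj}\ge0$ such that

- $\sum_Bx_{Bj}\le p_j$ for every job $j$;
- $x_{Bj}>0$ only if $j$ and $B$ have the same class and $r_j\in I_B$.

Write $v_B=\sum_jx_{Bj}$. For any array $w=(w_{Bj})$, define

$$\mathrm{vol}(w)=\sum_{B,j}w_{Bj},\qquad \mathrm{profit}(w)=\sum_{B,j}\frac{\pi_j}{p_j}w_{Bj},\qquad w_B[s,t]=\sum_{j:\,r_j\in[s,t]}w_{Bj}.$$

The sums $w_B[s,\infty)$ and $w_B(t,\infty)$ are defined in the same way. We call them the *suffixes* of $B$.

**Theorem 3.1.** *In polynomial time one can find an array $z$, supported within the support of $x$, in which each job $j$ has either no non-zero entry or a single one, equal to $p_j$. It satisfies $\mathrm{profit}(z)\ge\mathrm{profit}(x)$ and $\mathrm{vol}(z)\le\mathrm{vol}(x)+\max_jp_j$. Moreover, there are functions $E_B\ge0$ such that*

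$$z_B[s,t]\le x_B[s,t]+4q_B+E_B(t)\qquad\text{for all }B\text{ and }0\le s\le t,\tag{1}$$

$$\sum_B\frac1{q_B}\int_0^\infty E_B(t)\,dt\le\sum_B|I_B|\min\Big(1,\frac{v_B}{q_B}\Big).\tag{2}$$

### 3.1 The Rounding Algorithm

Both phases of the algorithm rely on the following observation.

**Claim 3.2.** *Let the entries of a bin $B$ change in steps, staying in $[0,q_B]$. Suppose that only the entries of a set of active jobs change, and that this set never gains a member. Suppose also that, while $B$ has at least two active jobs, every step affecting $B$ is a transfer of volume from one of its last two active jobs to another of its jobs. Then no suffix of $B$ increases by more than $q_B$ overall.*

*If the receiver in these transfers is also one of the last two active jobs, then no suffix decreases by more than $q_B$.*

*Proof.* As long as a suffix includes at least two active jobs, it includes the last two. It therefore includes the donor and cannot increase. From then on at most one of its entries ever changes, and that entry stays in $[0,q_B]$. The second statement follows in the same way, with the receiver in place of the donor. □

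**Giving each job one bin:** The first phase modifies an array $y$, initially equal to $x$, and *pins* some jobs to bins. A job is *open* if it is not pinned and has positive entries in at least two bins. Let $G$ be the bipartite graph joining each open job $j$ to the bins $B$ with $y_{Bj}>0$. The graph is updated after every iteration.

> **Assign:**
>
> While there is an open job:
>
> (i) If some bin has exactly one neighbour in $G$, pin that job to that bin.
>
> (ii) Otherwise, walk in $G$ from an open job. Never return along the edge just used, and always leave a bin towards one of its last two neighbours. Stop at the first repeated vertex and take the directed cycle so formed. Let $\varepsilon$ be the least entry of $y$ on its bin-to-job edges. Subtract $\varepsilon$ on those edges and add $\varepsilon$ on its job-to-bin edges.

*Figure 1: The first phase.*

**Lemma 3.3.** ***Assign** terminates after polynomially many iterations and pins at most one job to each bin. The final array $y$ is non-negative and supported within the support of $x$. Every job and every bin has the same total in $y$ as in $x$, and no suffix of a bin $B$ has increased by more than $q_B$.*

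*Proof.* In case (ii), every non-isolated vertex of $G$ has degree at least two, so the walk can always continue. Since it never backtracks, the first repetition closes a simple cycle. The update preserves all job and bin totals, keeps entries non-negative, and creates no new positive entry.

Thus $G$ never gains an edge, and it loses at least one in each iteration. A bin that receives a pinned job is isolated from then on, so it receives no other. The bound on suffixes is Claim 3.2, where the active jobs of $B$ are its neighbours in $G$. □

A suffix may have *decreased* by a large amount. We show that such decreases are small on average. Define

$$D_B(t)=x_B(t,\infty)-y_B(t,\infty),\qquad E_B(t)=\max(D_B(t),0).$$

**Lemma 3.4.** *The functions $E_B$ satisfy (2), and $y_B[s,t]\le x_B[s,t]+q_B+E_B(t)$ for all $0\le s\le t$.*

*Proof.* By Lemma 3.3,

$$y_B[s,t]=y_B[s,\infty)-y_B(t,\infty)\le x_B[s,\infty)+q_B-y_B(t,\infty)=x_B[s,t]+q_B+D_B(t).$$

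To prove (2), note that all bins used by a job have the same scale, and that the job's total is unchanged. Hence

$$\sum_B\frac1{q_B}\int_0^\infty D_B(t)\,dt=\sum_jr_j\sum_B\frac{x_{Bj}-y_{Bj}}{q_B}=0 .$$

So the left side of (2) keeps its value if we replace $E_B$ by $\max(-D_B,0)$.

Now $-D_B(t)\le q_B$ by Lemma 3.3, and $-D_B(t)\le y_B(t,\infty)\le v_B$. Also, $D_B$ vanishes outside $I_B$, since both suffixes equal $v_B$ before the window and $0$ after it. Therefore $\int_0^\infty\max(-D_B,0)\,dt\le|I_B|\min(q_B,v_B)$. Divide by $q_B$ and sum over $B$. □

**Choosing the jobs:** Every job of positive volume now has a *home*. This is the bin it is pinned to or, if it is not pinned, the only bin where it has a positive entry. Let $\hat y$ be obtained from $y$ by moving the whole volume of each job to its home. The only entry of $B$ that can increase belongs to the job pinned to $B$, so

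$$\hat y_B[s,t]\le y_B[s,t]+q_B.\tag{3}$$

The second phase starts from $z=\hat y$ and changes only home entries. A job $j$ is *partial* if its volume lies strictly between $0$ and $p_j$.

> **Select:**
>
> 1. While there are at least two partial jobs:
>
>    (i) If some bin is home to two or more partial jobs, take its last two. Otherwise take any two partial jobs.
>
>    (ii) Transfer volume from the one with smaller $\pi_j/p_j$ to the other (either way in a tie), until one of them is no longer partial.
>
> 2. If a partial job $j$ remains, raise its volume to $p_j$.

*Figure 2: The second phase.*

*Proof of Theorem 3.1.* Each transfer reduces the number of partial jobs, preserves the total volume and does not lower the profit. Step 2 adds volume at most $\max_jp_j$. In both phases, the entries are at most $P$ and are integer combinations of the numbers $x_{Bj}$ and $p_j$. Their encodings therefore stay of polynomial length.

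Apply both parts of Claim 3.2 to **Select**, where the active jobs of $B$ are the partial jobs with home $B$. Every suffix of $B$ changes by at most $q_B$. An interval sum is a difference of two suffixes, so

$$z_B[s,t]\le\hat y_B[s,t]+2q_B .$$

Together with (3) and Lemma 3.4, this gives (1) and (2). □

## 4 Flow-time on Subset Parallel Machines under a Knapsack Constraint

**Theorem 4.1.** *There is a deterministic polynomial time $O(\log P)$-approximation algorithm for `FlowKnap` on subset parallel machines. It finds a preemptive, non-migratory schedule with profit at least $\Pi$ and total flow-time at most $192L\cdot\mathrm{OPT}$, where $L=\lfloor\log_2P\rfloor+1$.*

Fix an optimal schedule, and let $p^\star\le\mathrm{OPT}$ be the size of its largest job. The algorithm tries each job size as a guess for $p^\star$ and deletes all larger jobs. It skips guesses for which the LP below is infeasible and returns the best schedule found. Every schedule it builds is feasible, so it suffices to bound the flow-time for the correct guess.

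**LP Relaxation:** Any non-migratory schedule that never idles needlessly gives each job flow-time at most $nP$. Thus $\mathrm{OPT}\le n^2P$.

Take as breakpoints all times $r_j$ and $r_j+2^h$, for integers $0\le h\le\lceil\log_2(n^2P)\rceil$. A *slot* $\tau=[a_\tau,b_\tau)$ is an interval between consecutive breakpoints. There are polynomially many slots. For $i\in S_j$ and $a_\tau\ge r_j$, the variable $x_{ij\tau}\ge0$ is the volume of job $j$ that machine $i$ processes in slot $\tau$.

$$
\begin{aligned}
\min\quad&\sum_{i,j,\tau}x_{ij\tau}+\sum_{i,j,\tau}\frac{b_\tau-r_j}{p_j}\,x_{ij\tau}\\
\text{subject to}\quad&\sum_{i,\tau}x_{ij\tau}\le p_j&&\text{for all }j,\\
&\sum_jx_{ij\tau}\le b_\tau-a_\tau&&\text{for all }i,\tau,\\
&\sum_{i,j,\tau}\frac{\pi_j}{p_j}\,x_{ij\tau}\ge\Pi .
\end{aligned}
$$

Take an optimal solution, and let $U$ and $A$ be the values of the first and second sums in the objective.

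**Lemma 4.2.** *The LP is feasible, and $U+A\le3\,\mathrm{OPT}$.*

*Proof.* Suppose job $j$ has flow-time $F_j$ in the optimal schedule, so that $1\le p_j\le F_j\le n^2P$. Let $2^h$ be the least power of two that is at least $F_j$. The job runs between the breakpoints $r_j$ and $r_j+2^h$, so every slot it uses has $b_\tau-r_j\le2F_j$. The volumes processed by the optimal schedule therefore form a feasible solution in which $j$ costs at most $p_j+2F_j\le3F_j$. □

Run the pieces $x_{ij\tau}$ one after another within their slots, and call the result the *fractional schedule*. It may run a job on several machines at once, which does no harm. We use the following notation for it.

- $x_{ij}=\sum_\tau x_{ij\tau}$ is the volume of job $j$ on machine $i$.
- $\mathrm{idle}_i[s,t]$ is the idle time of machine $i$ in $[s,t]$.
- $V_{ik}(t)$ is the volume that machine $i$ processes after time $t$ on jobs of class at most $k$ released by time $t$.

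Volume released during $[s,t]$ is either processed in that interval or still pending at time $t$. Hence

$$\sum_{j:\ \mathrm{class}(j)\le k,\ r_j\in[s,t]}x_{ij}\le(t-s)-\mathrm{idle}_i[s,t]+V_{ik}(t).\tag{4}$$

A piece $x_{ij\tau}$ of class $h$ contributes to $V_{ik}(t)$ only when $k\ge h$ and $r_j\le t<b_\tau$. Since $\sum_{k\ge h}2^{-k}\le2/p_j$, we get

$$\sum_{i,k}2^{-k}\int_0^\infty V_{ik}(t)\,dt\le2A.\tag{5}$$

**Rounding Algorithm:** Figure 3 gives the algorithm.

> **Schedule:**
>
> 1. For each machine $i$ and class $k$, cut $[0,\infty)$ into windows that each contain $4L\cdot2^k$ units of idle time. That is, time $t$ lies in window number $\lfloor\mathrm{idle}_i[0,t]/(4L\cdot2^k)\rfloor$. Each window $I_B$ defines a bin $B$ of class $k$ on machine $i$.
> 2. For such a bin, set $x_{Bj}=x_{ij}$ if $j$ has class $k$ and $r_j\in I_B$, and set $x_{Bj}=0$ otherwise. Create only the bins of positive volume.
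> 3. Compute $z$ by Theorem 3.1. If $z_{Bj}=p_j$, accept job $j$ and send it to the machine of $B$.
> 4. On each machine, always run the first alive job of the smallest class that has an alive job.

*Figure 3: From the fractional schedule to the final schedule.*

At most $mn$ bins are created, so the running time is polynomial. By Theorem 3.1, each accepted job $j$ goes to a machine in $S_j$. The accepted jobs have total profit at least $\Pi$ and total size at most $U+p^\star$.

**Analysis:** The next two lemmas explain the choice of windows. The first uses the fact that they do not contain too much idle time, and the second that they contain enough.

**Lemma 4.3.** $\displaystyle\sum_B\frac1{q_B}\int_0^\infty E_B(t)\,dt\le5LU.$

*Proof.* Let $u_B$ be the time in $I_B$ during which the machine of $B$ is busy in the fractional schedule. Then $|I_B|=u_B+4Lq_B$, so the right side of (2) is at most $\sum_B(u_B+4Lv_B)$. The windows of one machine and class are disjoint, so $\sum_Bu_B\le LU$. Finally, $\sum_Bv_B=U$. □

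Let $\mathcal B_{ik}$ be the set of bins on machine $i$ of class at most $k$. In the final schedule, let $W_{ik}(t)$ be the remaining volume of the jobs of class at most $k$ that are alive on machine $i$ at time $t$.

**Lemma 4.4.** *For all $i$, $k$ and $t$,*

$$W_{ik}(t)\le V_{ik}(t)+16\cdot2^k+\sum_{B\in\mathcal B_{ik}}E_B(t).$$

*Proof.* Assume $W_{ik}(t)>0$. Let $s$ be the earliest time such that machine $i$ has an alive job of class at most $k$ at every moment of $[s,t]$. All such jobs are released at or after $s$, and the machine works on them throughout $[s,t]$.

Let $\mathcal B\subseteq\mathcal B_{ik}$ consist of the bins whose windows meet $[s,t]$. By (1) and (4),

$$W_{ik}(t)=\sum_{B\in\mathcal B}z_B[s,t]-(t-s)\le V_{ik}(t)-\mathrm{idle}_i[s,t]+\sum_{B\in\mathcal B}4q_B+\sum_{B\in\mathcal B}E_B(t).$$

The interval $[s,t]$ meets at most $2+\mathrm{idle}_i[s,t]/(4L\cdot2^h)$ windows of class $h$ on machine $i$. Therefore

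$$\sum_{B\in\mathcal B}4q_B\le\sum_{h=1}^k\Big(8\cdot2^h+\frac{\mathrm{idle}_i[s,t]}{L}\Big)\le16\cdot2^k+\mathrm{idle}_i[s,t].$$

The idle terms cancel, and the lemma follows because $E_B\ge0$. □

*Proof of Theorem 4.1.* Let $N_i(t)$ be the number of jobs alive on machine $i$ at time $t$ in the final schedule. Jobs of one class are served in order of release, so at most one alive job of each class has been started. Every other alive job of class $k$ contributes at least $2^{k-1}$ to $W_{ik}(t)$. By Lemma 4.4,

$$N_i(t)\le\sum_{k=1}^L\Big(1+\frac{W_{ik}(t)}{2^{k-1}}\Big)\le33L+2\sum_{k=1}^L2^{-k}V_{ik}(t)+4\sum_{B\in\mathcal B_{iL}}\frac{E_B(t)}{q_B}.$$

The total flow-time is $\sum_i\int N_i(t)\,dt$, and we need only integrate over the times when machine $i$ is busy in the final schedule. Summed over all machines, these times have length at most $U+p^\star$. By (5), Lemma 4.3 and Lemma 4.2, the total flow-time is at most

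$$33L(U+p^\star)+4A+20LU\le53L(U+A)+33Lp^\star\le192L\cdot\mathrm{OPT}.\qquad\square$$
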